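# Unique Lane Choice Equilibria Can Be Exponentially Sensitive at Traffic Diverges with Several Bifurcating Lanes

Claude

*Autonomous unpublished manuscript*

## Abstract

A bifurcating lane feeds two exits of a diverge. Li, Mehr and Horowitz modeled the use of one such lane as a Wardrop equilibrium, gave a condition for uniqueness, and predicted lane choice from a calibrated model. We determine how far this predictive power extends to a row of $n$ exits in which neighbors share identical, left–right symmetric bifurcating lanes, with bounded demand per exit. We assume that a vehicle in such a lane delays its own destination class at least as much as the other class ($\lambda\ge\mu$).

The equilibrium is then always unique. However, with identical feed-through lanes and any positive penalty for mixing destinations, the worst-case sensitivity of lane choice to demand at distance $d$ from the edge of the road has exact order $\min\{\rho^d,\lambda/(\lambda-\mu)\}$, for an explicit $\rho>1$. It is therefore exponential when all vehicles in a lane bear the same cost ($\lambda=\mu$). In that case, the only smooth, symmetric lane costs with positive partial derivatives that avoid the effect are those that ignore mixing. Also for $\lambda=\mu$, calibration from noisy flows at randomized demands can require exponentially many runs, and selfish lane changing at rates bounded by the cost saving can take exponential time.

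## 1 Introduction

Diverges are common freeway bottlenecks, and managing one requires knowing which lanes its users will take. Microscopic models describe the decision of a single driver [1], while macroscopic models describe the effect of lane changes on the traffic stream [2]. A more recent approach treats aggregate lane choice as a Wardrop equilibrium [3]. It has been applied to bypassing [4], to a diverge with one bifurcating lane [5], and to weaving ramps [6]. Each of these papers proves a uniqueness theorem, calibrates the costs from simulated flows, and uses the equilibrium as a prediction.

A useful prediction must also tolerate small errors in its inputs. Continuity and differentiability of traffic equilibria are classical subjects [7, 8, 9]. The closest quantitative work we know is by Englert, Franke and Olbrich [10]. For separable costs, they show that a demand change of $\varepsilon$ moves each link flow by at most $\varepsilon$ when there is one commodity, and that no such bound holds for several commodities. Exponential effects in two-commodity networks appear in [11]. These negative results need routes with several links. When each user picks a single resource, as in lane choice, and costs are separable, the loads are monotone in the demands [12, 13] and so cannot amplify a demand change.

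The bifurcating lane cost of Li, Mehr and Horowitz [5] is not separable. It contains a term $\nu x_1^bx_2^b$ that penalizes the mixing of destinations. Their motivating interchange has several bifurcating lanes, but their analysis covers one. In this paper, we place $n-1$ symmetric copies of their lane side by side and assume $\lambda\ge\mu$, as holds in their calibration. Uniqueness survives, but it cannot in general be strengthened to a stability bound that is polynomial in $n$.

Our main result, Theorem 1, determines the worst-case sensitivity at every exit up to a constant factor. Since the penalty $\nu>0$ may be arbitrarily small, exponential sensitivity occurs even when every lane satisfies the uniqueness condition of [5]. The theorem also has a positive side: for the coefficients calibrated in [5], where $\lambda>\mu$, the sensitivity is below $12$ for every $n$.

The remaining results concern lanes whose two classes bear the same cost. Theorem 2 shows that the exponential behavior does not depend on the form of the mixing penalty, within a smooth symmetric class. Theorem 3 treats demands that take two close values, and shows that lane choice can be dictated by an arbitrarily distant group of exits even when the demands are random. Theorems 4 and 5 are worst-case lower bounds for calibration and for the time needed to reach equilibrium.

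We borrow three ideas from other fields. Our basic example is a discrete shock profile [14], and its behavior parallels the exponential sensitivity and slow motion of shocks in the viscous Burgers equation [15, 16]. Lemma 5 uses a discrete Cole–Hopf substitution [17]. The role of the longest stretch of low potential in a random Schrödinger operator is known from [18]. The proofs below do not rely on these papers.

Section 2 gives the model. Section 3 studies its equilibrium, Section 4 draws the consequences for simulation studies, and Section 5 concludes.

## 2 The Model

The exits are numbered $1,\dots,n$ from left to right, with $n\ge2$. Each exit has its own feed-through lane. For $i<n$, bifurcating lane $i$ serves exits $i$ and $i+1$. The case $n=2$ is the three-lane diverge of [5].

Let $\mathbf Q=(q_i)$ be the vector of demands. Of the vehicles bound for exit $i$, a flow $f_i$ takes the feed-through lane, $u_i$ takes the bifurcating lane on the right, and $v_i$ takes the one on the left. We set $v_1=u_n=0$. A vector $\mathbf x=(f_i,u_i,v_i)$ is feasible if it is nonnegative and

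$$f_i+u_i+v_i=q_i\qquad\text{for all } i. \tag{1}$$

Feed-through lane $i$ costs $P_i=c_if_i$, where $c_i>0$ is the coefficient $C_i^f$ of [5]. Except in Sections 3.1 and 4.1, all $c_i$ equal a constant $c$. As in [5], a class with flow $y$ that shares a bifurcating lane with a flow $z$ bears the cost

$$J(y,z)=C^b(\lambda y+\mu z)+\nu yz. \tag{2}$$

We assume $C^b>0$, $0<\mu\le\lambda\le1$ and $\nu>0$. The uniqueness condition of [5] reads $(\lambda-\mu)C^b\ge\nu-c$, so it holds whenever $\nu\le c$.

If $\lambda=\mu$, the two classes in a lane bear the same cost. This is what one obtains when cost is travel time and there is no overtaking, so we call it the first-in-first-out (FIFO) case.

An empty feed-through lane costs nothing. At a Wardrop equilibrium, the least cost for exit $i$ is therefore $P_i$, and the conditions take the following form.

**Definition 1.** A feasible $\mathbf x$ is an equilibrium if, for every $i<n$,

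$$
\begin{aligned}
J(u_i,v_{i+1})&\ge P_i, &&\text{with equality if } u_i>0,\\
J(v_{i+1},u_i)&\ge P_{i+1}, &&\text{with equality if } v_{i+1}>0.
\end{aligned}\tag{3}
$$

The unit of flow does not change with $n$, so that adding exits does not alter the cost function of an existing lane. We measure sensitivity over $\mathbf Q\in[0,\frac12]^n$. Any two neighboring exits then carry at most the unit demand of [5].

We will use the constants

$$\ell=\lambda C^b,\qquad \eta=1-\frac\mu\lambda,\qquad w=\frac{c}{2(c+\ell)},\qquad \bar f=\frac{\ell w}{c},\qquad \rho=1+\frac{\nu w}{\ell}. \tag{4}$$

Note that $\bar f+w=\frac12$ and

$$J(y,z)-J(z,y)=\ell\eta\,(y-z). \tag{5}$$

## 3 Equilibrium Properties

We first compare equilibria at different demands, which yields uniqueness. We then bound the sensitivity from both sides. Throughout, $\mathbf x$ and $\mathbf x'$ are equilibria for $\mathbf Q$ and $\mathbf Q'$, and $\Delta$ denotes a primed quantity minus the unprimed one.

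### 3.1 Equilibrium Existence and Uniqueness

**Lemma 1.** *Let the $c_i$ be arbitrary positive numbers.*

*(a) For every $i$, $\Delta P_i\le\max\{0,\max_jc_j\Delta q_j\}$.*

*(b) If $\Delta q_1\ge0$ and $\Delta q_j=0$ for $j>1$, then $\Delta f_i\ge0$, $\Delta u_i\ge0$ and $\Delta v_i\le0$ for every $i$.*

*Proof.* We claim that

$$\Delta P_i\ge0\ \text{ and }\ \Delta P_i\ge c_j\Delta q_j\ \text{ for all } j>i\quad\Longrightarrow\quad\Delta u_i\ge0. \tag{6}$$

This is trivial for $i=n$, and we use downward induction. Suppose that the hypothesis holds at $i<n$ but $\Delta u_i<0$. Then $u_i>0$, so (3) gives $0\le\Delta P_i\le\Delta J(u_i,v_{i+1})$. Since $J$ is increasing, $\Delta v_{i+1}>0$. Hence $v'_{i+1}>0$, and (3) and (5) give

$$\Delta P_{i+1}\ge\Delta J(v_{i+1},u_i)=\Delta J(u_i,v_{i+1})+\ell\eta(\Delta v_{i+1}-\Delta u_i)\ge\Delta P_i.$$

The hypothesis thus holds at $i+1$, so $\Delta u_{i+1}\ge0$. We also have $\Delta f_{i+1}\ge\Delta q_{i+1}$ and $\Delta v_{i+1}>0$. This contradicts (1) and proves (6).

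If (a) failed at $i$, then (6) and its mirror image would give $\Delta u_i,\Delta v_i\ge0$, while $\Delta f_i>\Delta q_i$. This again contradicts (1).

For (b), apply (a) with the two equilibria exchanged to get $\Delta P_i\ge0$. Then (6) gives $\Delta u_i\ge0$, and (1) gives $\Delta v_i\le0$ for $i>1$. ∎

**Proposition 1.** *Every nonnegative demand vector has exactly one equilibrium.*

*Proof.* Equilibria are the solutions of a variational inequality with a continuous map on a nonempty compact convex set, so one exists [19]. For uniqueness, apply Lemma 1(b) in both directions with $\mathbf Q'=\mathbf Q$. ∎

Both proofs remain valid if $J$ is replaced by any continuous, nonnegative, symmetric function that is strictly increasing in each argument. The right side of (5) is then zero.

### 3.2 Equilibrium Sensitivity

Lemma 1(a) gives $|\Delta f_i|\le\|\Delta\mathbf Q\|_\infty$, so feed-through flows and equilibrium costs are stable. The quantities that [5] predicts and validates are the bifurcating lane flows of each class.

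**Definition 2.** The sensitivity $\kappa_{n,i}$ is the least constant such that

$$\max\{|\Delta u_i|,|\Delta v_i|\}\le\kappa_{n,i}\,\|\Delta\mathbf Q\|_\infty\qquad\text{for all }\mathbf Q,\mathbf Q'\in[0,\tfrac12]^n.$$

We write $d=\min\{i-1,n-i\}$ for the distance from exit $i$ to the edge, and read $1/\eta$ as $\infty$ when $\eta=0$.

**Lemma 2.** *We have $\kappa_{n,i}\le(2+c/\ell)\sum_{j=0}^d\rho^j$ and $\kappa_{n,i}\le2c/(\ell\eta)$.*

*Proof.* Let $\delta=\|\Delta\mathbf Q\|_\infty$, so that $|\Delta P_j|\le c\delta$ for all $j$. If $v_j>0$, then $cf_j\ge\ell v_j$ and $f_j+v_j\le\frac12$. Hence $v_j\le w$ in all cases.

Suppose $\Delta v_{j+1}>0$. By (3),

$$c\delta\ge\Delta J(v_{j+1},u_j)=(\ell+\nu u_j')\Delta v_{j+1}+(\mu C^b+\nu v_{j+1})\Delta u_j\ge\ell\,\Delta v_{j+1}-\ell\rho\,|\Delta u_j|.$$

The case $\Delta v_{j+1}<0$ follows by exchanging the equilibria. Together with (1), this gives

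$$|\Delta v_{j+1}|\le\frac c\ell\,\delta+\rho|\Delta u_j|,\qquad|\Delta u_j|\le2\delta+|\Delta v_j|. \tag{7}$$

Starting from $\Delta v_1=0$, induction bounds both $|\Delta u_i|$ and $|\Delta v_i|$ by $(2+c/\ell)\,\delta\sum_{j=0}^{i-1}\rho^j$. The same argument from the right edge completes the first bound.

For the second bound, let $y,z$ be the two flows on a bifurcating lane, labeled so that $|\Delta y|\ge|\Delta z|$. We may assume $\Delta y>0$, and then $\Delta J(y,z)\le c\delta$. If $\Delta z\ge0$, this gives $\ell\Delta y\le c\delta$. If $\Delta z<0$, then $z>0$, so $\Delta J(z,y)\ge-c\delta$. Now (5) gives $\ell\eta(\Delta y-\Delta z)\le2c\delta$. ∎

The recursion (7) allows an error to grow by a factor $\rho$ per lane. The next example attains this rate. For real $s$ and integer $j$, let

$$p_j(s)=\frac1{1+\rho^{\,s-j}}.$$

Direct substitution gives $p_{j+1}-p_j=(\rho-1)p_j(1-p_{j+1})$, that is,

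$$p_j+(1-p_{j+1})+(\rho-1)\,p_j(1-p_{j+1})=1. \tag{8}$$

**Lemma 3.** *Let $\lambda=\mu$. For every real $s$, the flows*

$$f_j=\bar f,\qquad u_j=wp_j(s)\ \ (j<n),\qquad v_j=w(1-p_j(s))\ \ (j>1)$$

*form the equilibrium $\mathbf x(s)$ for the demands*

$$q_1=\bar f+wp_1(s),\qquad q_2=\dots=q_{n-1}=\tfrac12,\qquad q_n=\bar f+w(1-p_n(s)).$$

*Consequently, $\kappa_{n,i}\ge\rho^d/4$ for $1<i<n$.*

*Proof.* The flows satisfy (1). By (8) and $\nu w=\ell(\rho-1)$, every bifurcating lane costs $\ell w$, as does every feed-through lane. So (3) holds.

We have $|\partial_sp_j|=p_j(1-p_j)\ln\rho$. At $s=i$, the flow $u_i$ therefore changes with $s$ at rate $\frac14w\ln\rho$, while each demand changes at rate at most $\rho^{-d}w\ln\rho$. ∎

In $\mathbf x(s)$, the exits to the left of $s$ prefer their left bifurcating lane, and those to the right of $s$ prefer their right one. The position of this front is almost invisible in the demands.

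For example, take $c=C^b=\nu=1$ and $\lambda=\mu=\frac14$, so that $\rho=2.6$, and let $n=21$. Moving from $s=6$ to $s=16$ changes the two end demands by less than $0.004$ and leaves the others at $0.5$. Yet at each of exits $9,\dots,13$, the share of bifurcating traffic that takes the right lane falls from above $94\%$ to below $6\%$.

When $\lambda>\mu$, neighboring exits have different costs, and the example must be corrected.

**Lemma 4.** *Let $h=(\sqrt\rho-1)/(\sqrt\rho+1)$. Then*

$$\kappa_{n,i}\ge\frac{wh}{3+\rho}\min\{\rho^d,1/\eta\}.$$

*Proof.* First compare zero demand with demand $\frac12$ at exit $i$ alone. In the latter case, each adjacent bifurcating lane carries at least $c/(4c+2\ell)\ge w/2$. Hence $\kappa_{n,i}\ge w$, which suffices if $d=0$ or $\eta>h/2$. Assume from now on that $d\ge1$ and $\eta\le h/2$.

*An equilibrium on an infinite row.* Index the exits by $\mathbb Z$, and put $a_j=p_j(\frac12)$ and $b_j=1-p_{j+1}(\frac12)$. Then $a_{-j}=b_j$ and $b_{j-1}+a_j=1$. For $j\ge0$, we have $b_j\le b_0=a_0\le a_j$ and $b_j\le\rho^{-j}$.

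We look for flows of the form

$$u_j=wt_ja_j,\qquad v_{j+1}=wt_jb_j,\qquad f_j=\bar fR_j,$$

with $t_{-j}=t_j$ and $R_{1-j}=R_j$. By (8),

$$\Phi_j(t):=\frac{J(wta_j,wtb_j)}{\ell w}=t\,\bigl[1-\eta b_j-(1-t)(\rho-1)a_jb_j\bigr].$$

Set $t_0=1$ and $R_1=1-\eta b_0$. For $j\ge1$, choose $t_j\in(0,1]$ with $\Phi_j(t_j)=R_j$, and set

$$R_{j+1}=\frac{J(wt_jb_j,wt_ja_j)}{\ell w}=R_j-\eta t_j(a_j-b_j).$$

Such a $t_j$ exists because, inductively, $\Phi_j(0)=0<R_j\le R_1\le\Phi_j(1)$. All conditions (3) now hold with equality, those at negative indices by symmetry.

*Its demands vary slowly.* For $j\ge1$, we have $0\le R_j-R_{j+1}\le\eta$, and so $t_j\ge R_j\ge1-j\eta$. The formula for $\Phi_j$ and Bernoulli's inequality give

$$0\le t_j-R_j\le\eta\,b_j\bigl(1+j(\rho-1)\bigr)\le\eta.$$

Since also $t_0-R_1=\eta b_0$, it follows that $0\le t_{j-1}-R_j\le2\eta$ for all $j\ge1$. The demand at exit $j\ge1$ is

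$$\hat q_j=\bar fR_j+w(t_{j-1}b_{j-1}+t_ja_j).$$

It satisfies $\hat q_j\le\frac12$ and $0\le\hat q_j-R_j/2\le\eta$. Using $\hat q_{1-j}=\hat q_j$, we conclude that $|\hat q_{j+1}-\hat q_j|\le3\eta/2$ for all $j\in\mathbb Z$.

*Two finite pieces.* Keep $n$ consecutive exits, delete the two outer bifurcating lanes, and subtract the deleted flows from the end demands. The result is an equilibrium of the $n$-exit diverge. Do this twice, placing exit $i$ first at position $0$ and then at position $1$.

The interior demands of the two pieces differ by at most $3\eta/2$. An end exit at position $j\ge1$, or at its mirror position $1-j$, has demand $\bar fR_j+wt_{j-1}b_{j-1}$. At either end, the two pieces use consecutive values of $j$, both at least $d$. The end demands thus differ by at most $\bar f\eta+w\rho^{1-d}$. Altogether,

$$\|\Delta\mathbf Q\|_\infty\le\tfrac12(3\eta+\rho^{1-d})\le\tfrac12(3+\rho)\max\{\eta,\rho^{-d}\}.$$

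On the other hand, $a_1-a_0=h$ and $t_1\ge1-\eta$. Hence $\Delta u_i=w(t_1a_1-a_0)\ge w(h-\eta)\ge wh/2$. ∎

We can now state the main result.

**Theorem 1.** *Let all feed-through coefficients equal $c$, and let $0<\mu\le\lambda$ and $\nu>0$. For every $n\ge2$ and every exit $i$ at distance $d$ from the edge,*

$$\frac{wh}{3+\rho}\ \le\ \frac{\kappa_{n,i}}{\min\left\{\rho^{d},\ \dfrac{\lambda}{\lambda-\mu}\right\}}\ \le\ \frac{2\rho}{\rho-1}\left(1+\frac c\ell\right).$$

*Both bounds are independent of $n$, $i$ and $\mu$. In particular, if $\lambda=\mu$, then $\max_i\kappa_{n,i}=\Theta(\rho^{n/2})$.*

*Proof.* Combine Lemmas 2 and 4, using $\sum_{j=0}^d\rho^j\le\rho^{d+1}/(\rho-1)$. ∎

The contrast with a single bifurcating lane appears already at three exits. For $n=2$, (7) gives $\kappa_{2,i}\le2$ for all admissible coefficients. For $n=3$, Lemma 3 gives $\kappa_{3,2}\ge\rho/4$, which is unbounded as $\lambda=\mu\to0$ with the other coefficients fixed.

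On the positive side, the calibration in [5] gives $c=C^b$, $\lambda=0.87$ and $\mu=0.69$. For these values, Lemma 2 yields $\kappa_{n,i}\le2/0.18<12$ for all $n$.

### 3.3 Other Bifurcating Lane Costs

One might try to remove the instability of the FIFO case by choosing a different mixing penalty. The next theorem rules this out for smooth symmetric costs. It also shows that the interior demands need not be tuned.

**Theorem 2.** *Replace $J$ by a symmetric $C^1$ function $g:[0,\infty)^2\to[0,\infty)$ with positive partial derivatives $g_1,g_2$.*

*(a) If $g(y,z)$ depends only on $y+z$, then $\|\Delta\mathbf x\|_\infty\le\|\Delta\mathbf Q\|_1$ for all $n$ and all demands.*

*(b) Otherwise, there are $A,\beta_0>0$, $\theta\in(0,1)$, an integer $N$ and a bounded interval $U$ of positive length, all depending only on $g$ and $c$, with the following property. Let $m\ge1$ and $n\ge2m+2N$, and let $q_2,\dots,q_{n-1}\in U$ be arbitrary. Then there are two choices of $(q_1,q_n)\in[0,A]^2$ for which*

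$$\|\Delta\mathbf Q\|_\infty\le A\theta^m\qquad\text{and}\qquad|\Delta u_i|\ge\beta_0\quad\text{for all } m+N\le i\le n-m-N.$$

Part (a) is essentially a consequence of [12, 13], and we include its short proof. It covers (2) with $\lambda=\mu$ and $\nu=0$.

*Proof.* (a) It suffices to raise one demand by $\delta$. By Lemma 1(a), no $P_i$ falls. The total flow on a bifurcating lane cannot fall either, since a class whose flow decreased would then have $\Delta P_i\le\Delta g<0$. So all lane totals weakly increase, by $\delta$ altogether.

Now $u_i$ equals $q_1+\dots+q_i$ minus the total flow on all lanes to the left of bifurcating lane $i$. Both terms increase by an amount in $[0,\delta]$, so $|\Delta u_i|\le\delta$. The argument for $v_i$ is symmetric.

(b) The derivatives $g_1$ and $g_2$ differ somewhere in the open quadrant. By symmetry, they differ at a point $(a,b)$ with $0<a<b$. Let $P=g(a,b)=g(b,a)$.

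For $y\in[a,b]$, we have $g(y,a)\le P\le g(y,b)$. Hence $g(y,M(y))=P$ defines a $C^1$ map $M:[a,b]\to[a,b]$ with $M'=-g_1/g_2<0$. The function $S(y)=y+M(y)$ has $S(a)=S(b)$ and $S'(a)\ne0$. By Sard's theorem, it has a regular value $S_0$ strictly between $S(a)$ and another of its values. The equation $S=S_0$ has finitely many solutions, and at least two. At adjacent solutions, $S'$ has opposite signs.

Consider the increasing map

$$T(y)=S_0-M(y)=y+S_0-S(y).$$

Two adjacent solutions give fixed points $y_-,y_+\in(a,b)$ with $T'(y_-)>1>T'(y_+)>0$. Every orbit that starts strictly between them converges to $y_+$.

Choose $\theta<1$ and small disjoint closed intervals $Y_\pm\subset(a,b)$, centered at $y_\pm$, such that $T'<\theta$ on $Y_+$ and $(T^{-1})'<\theta$ on $Y_-$. Choose $y_0\in Y_-$ and $N$ such that $T^N(y_0)$ is interior to $Y_+$. By continuity, there is $e_0>0$ such that the maps $T+e$ with $|e|\le e_0$ have three properties:

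- Each is a $\theta$-contraction of $Y_+$ into itself.
- The inverse of each is a $\theta$-contraction of $Y_-$ into itself.
- Any composition of $N$ of them carries $y_0$ into $Y_+$ through points of $(a,b)$.

Let $U=P/c+S_0+[-e_0,e_0]$. Given an index $k$, set $u_k=y_0$ and solve

$$u_i=q_i-P/c-M(u_{i-1}),\qquad 2\le i\le n-1,$$

forward and backward. Put $v_{i+1}=M(u_i)$ and $f_i=P/c$. Every lane costs $P$, so this is the equilibrium for $q_1=P/c+u_1$ and $q_n=P/c+M(u_{n-1})$. It has $u_i\in Y_-$ for $i\le k$, and $u_i\in Y_+$ for $i\ge k+N$.

Compare $k=m$ with $k=n-m-N$. For $m+N\le i\le n-m-N$, the two values of $u_i$ differ by at least $\beta_0=\operatorname{dist}(Y_-,Y_+)$. Both sequences lie in $Y_-$ for $i\le m$ and in $Y_+$ for $i\ge n-m$. By contraction, $|\Delta u_1|$ and $|\Delta u_{n-1}|$ are at most $b\,\theta^{m-1}$. Since $M$ is Lipschitz, the bound on $\Delta\mathbf Q$ follows. ∎

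### 3.4 Random Demands

The examples so far balance the two end demands against each other. We now show that long-range dependence also occurs without such tuning. We return to the cost (2), with $\lambda=\mu$. Fix $y>0$ and $0<\delta\le\nu y^2/\ell$, and define two demand levels by

$$P_0=J(y,y),\qquad q_-=2y+P_0/c,\qquad q_+=q_-+\delta. \tag{9}$$

For demands between these levels, the equilibrium is given by the ground state of a discrete Schrödinger operator in which the demands act as the potential.

**Lemma 5.** *Let $\lambda=\mu$, and let $q_i\in[q_-,q_+]$ for all $i$. Then all lanes have a common equilibrium cost $P>P_0$. With $t=\sqrt{\ell^2+\nu P}$, there are $\psi_1,\dots,\psi_n>0$ such that*

$$\ell+\nu u_i=t\,\frac{\psi_{i+1}}{\psi_i},\qquad\ell+\nu v_{i+1}=t\,\frac{\psi_i}{\psi_{i+1}}\qquad(i<n), \tag{10}$$

$$t(\psi_{i-1}+\psi_{i+1})=\bigl(k_i\ell+\nu q_i-\nu P/c\bigr)\psi_i\qquad(1\le i\le n). \tag{11}$$

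*Here $\psi_0=\psi_{n+1}=0$, $k_1=k_n=1$, and $k_i=2$ otherwise.*

*Proof.* For $P\ge P_0$, let $H(P)$ be the symmetric tridiagonal matrix with off-diagonal entries $\sqrt{\ell^2+\nu P}$ and diagonal entries $\nu P/c-\nu q_i-k_i\ell$. By the Perron–Frobenius theorem, its largest eigenvalue has a positive eigenvector.

At $P=P_0$, the off-diagonal entries equal $\ell+\nu y$, so row $i$ sums to at most $(k_i-2)\nu y$. Pairing the row sums with the positive eigenvector shows that the largest eigenvalue is negative. This eigenvalue is continuous in $P$ and tends to infinity, so it vanishes at some $P>P_0$. Its positive eigenvector $\psi$ then satisfies (11).

Define $u$ and $v$ by (10), and let $f_i=P/c$. Then (11) is equivalent to (1). The identity $(\ell+\nu u)(\ell+\nu v)=\ell^2+\nu J(u,v)$ shows that every lane costs $P$.

It remains to check nonnegativity. By (9), $q_i-P/c\le2y+\delta\le P/\ell$. If $v_i\ge0$, then $u_i\le P/\ell$, so $0<\ell+\nu u_i\le t^2/\ell$, and (10) gives $v_{i+1}\ge0$. Starting from $v_1=0$, all $v_i$ are nonnegative. The mirror argument applies to the $u_i$. Proposition 1 completes the proof. ∎

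Call an exit *quiet* if its demand is $q_-$, and *busy* if its demand is $q_+$. A *gap* is the possibly empty set of quiet exits between two consecutive busy exits.

**Theorem 3.** *Let $\lambda=\mu$, and let $q_\pm$ be as in (9). There is a positive integer $D$, depending only on $c,\ell,\nu,y,\delta$, with the following property. Suppose that every exit is quiet or busy, both end exits are busy, and one gap is longer than every other by at least $D$. Then every interior busy exit to the left of this gap has $u_i-v_i\ge\delta/4$, and every interior busy exit to its right has $v_i-u_i\ge\delta/4$.*

*Proof.* Let $\xi=\nu\delta/(4t)$. Since $P\le cq_+$, we have $\xi\ge\xi_0:=\nu\delta/(4\sqrt{\ell^2+\nu cq_+})$. Choose $D$ with $D\ge2/\xi_0$ and $(\pi/D)^2\le\xi_0$. We may assume that there are at least two gaps, so the longest has length $L\ge D$.

By (11), the ratio $(\psi_{i-1}+\psi_{i+1})/\psi_i$ is the same at all quiet exits. It is positive, and it is less than $2$ because $P>P_0$. Write it as $2\cos\omega$, with $0<\omega<\pi/2$. At an interior busy exit, the ratio is $2\cos\omega+4\xi$.

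Across a gap of length $L'$ between busy exits $i$ and $k=i+L'+1$, the values $\psi_{i+j}$ are therefore a positive multiple of $\sin(\phi+j\omega)$, $0\le j\le L'+1$, for some $\phi\in(0,\pi)$. Positivity forces

$$\phi':=\pi-\phi-(L'+1)\omega>0.$$

For the longest gap, this gives $(L+1)\omega<\pi$. Hence $2\cos\omega\ge2-\omega^2\ge2-\xi$.

We now move from the left edge toward the longest gap, and show that $\psi_{i+1}/\psi_i\ge1+\xi$ at every busy exit on the way. At exit $1$, (11) gives $\psi_2/\psi_1=2\cos\omega+4\xi-\ell/t\ge1+3\xi$.

Suppose that the inequality holds at a busy exit $i$, and that the next gap has length $L'\le L-D$ and ends at $k$. From $\cos\omega+\sin\omega\cot\phi\ge1+\xi$, we get $\cot\phi\ge\xi/\omega$, and so $\phi\le\omega/\xi$. Therefore

$$\phi'\ge(L-L')\omega-\omega/\xi\ge\omega/\xi.$$

Since $\cot\phi'\le1/\phi'$ on $(0,\pi)$, we obtain

$$\frac{\psi_{k-1}}{\psi_k}=\cos\omega+\sin\omega\cot\phi'\le1+\xi,\qquad\frac{\psi_{k+1}}{\psi_k}=2\cos\omega+4\xi-\frac{\psi_{k-1}}{\psi_k}\ge1+2\xi.$$

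This completes the induction, and (10) gives $u_k-v_k\ge t\xi/\nu=\delta/4$. The argument from the right edge is symmetric. ∎

If exits are busy independently with probability $\alpha\in(0,1)$, the gap lengths are independent and geometric. We fix the number of gaps, so that $n$ is random.

**Corollary 1.** *Let $\lambda=\mu$, and let $q_\pm$ and $D$ be as in Theorem 3. Consider a row with busy end exits and $2N$ gaps of independent lengths $G_k$, where $\Pr(G_k\ge j)=(1-\alpha)^j$. Any rule that predicts $u_i-v_i$ at the middle busy exit from the $r<N$ nearest gaps on each side errs by at least $\delta/4$ with probability at least $\frac12(1-\alpha)^D(1-r/N)$.*

*Proof.* Let $E_k$ be the event that gap $k$ is longer than all others by at least $D$. These events are disjoint. By memorylessness and symmetry,

$$\Pr(E_k)=(1-\alpha)^D\Pr\Bigl(G_k\ge\max_{j\ne k}G_j\Bigr)\ge\frac{(1-\alpha)^D}{2N}.$$

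Exchanging the $N-r$ unseen gaps on the left with those on the right preserves both the distribution and the prediction. If $E_k$ holds for an unseen gap, the true values before and after the exchange differ by at least $\delta/2$, by Theorem 3. The prediction is thus wrong by at least $\delta/4$ in at least one of the two cases. ∎

## 4 Limits of Simulation Studies

In [5], coefficients are fitted to flows observed at randomized demands, and predictions are compared with simulations run to steady state. We show that, with several FIFO lanes, either step can be exponentially expensive.

Throughout this section, $\lambda=\mu$, and $m$ is a positive integer with

$$n\ge2m+3,\qquad\varepsilon:=\frac c\ell\,\rho^{-m}\le\frac12. \tag{12}$$

Let $\mathbf x^+=\mathbf x(m+1)$ and $\mathbf x^-=\mathbf x(n-m)$ be as in Lemma 3, and let $\mathbf Q^*$ be the demand vector of $\mathbf x^+$. Call exit $i$ *central* if $m+2\le i\le n-m-1$. At every central exit,

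$$u_i^+-u_i^-\ge\beta:=w\,\frac{\rho-1}{\rho+1}. \tag{13}$$

The end demands of both equilibria lie in $[\bar f,(1+\varepsilon)\bar f]$. Let $\mathbf z$ be obtained from $\mathbf x^-$ by resetting $f_1$ and $f_n$ so that the demands become $\mathbf Q^*$. The new values $\tilde f_1,\tilde f_n$ lie in $[(1-\varepsilon)\bar f,(1+\varepsilon)\bar f]$, so $\mathbf z$ is feasible.

### 4.1 Model Calibration

Suppose that every coefficient is known except $c_1,c_n\in[c/2,2c]$, and that the other $c_i$ equal $c$. In each of $K$ runs, a demand vector in $[0,\frac12]^n$ is drawn from a distribution that may depend on earlier observations. We assume that each of $q_1$ and $q_n$ has conditional density at most $B$, given the other demands. The demands are observed exactly. Every equilibrium flow is observed with independent Gaussian noise of mean zero and variance $\sigma^2>0$.

**Theorem 4.** *Let $\lambda=\mu$, assume (12), and let $i$ be a central exit. Suppose that, for all $c_1,c_n\in[c/2,2c]$, a procedure using $K$ such runs predicts $u_i$ at the demand $\mathbf Q^*$ with error less than $\beta/2$, with probability at least $3/4$. Then*

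$$K\ge\frac{\ell\,\sigma^2}{3cBn}\,\rho^m.$$

For large $n$, we may take $m=\lfloor(n-3)/2\rfloor$, which gives $K=\Omega(\rho^{n/2}/n)$ for fixed $B$ and $\sigma$.

*Proof.* We use Le Cam's two-point method [20]. The first hypothesis is $c_1=c_n=c$. The second is $c_1=c\bar f/\tilde f_1$ and $c_n=c\bar f/\tilde f_n$, which lie in $[c/2,2c]$. The equilibrium at $\mathbf Q^*$ is $\mathbf x^+$ under the first hypothesis and $\mathbf z$ under the second.

By (13), the procedure identifies the true hypothesis with probability at least $3/4$. The total variation distance between the two laws of the data is therefore at least $\frac12$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $\frac12$.

To bound the divergence from above, first consider two coefficient vectors that differ only in $c_1$, by a factor $r\in[1,1+2\varepsilon]$. Take the equilibrium at $\mathbf Q$ for the larger coefficient and multiply its $f_1$ by $r$. This gives the equilibrium for the smaller coefficient, with $q_1$ raised by at most $\varepsilon$.

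Fix the other demands, and let $X(q_1)$ be any flow other than $f_1$ under the smaller coefficient. By Lemma 1(b), $X$ is monotone, and it takes values in $[0,1]$ for $q_1\le1$. The two models thus differ in this flow by at most $|X(q_1+\varepsilon)-X(q_1)|$, and

$$\int_0^{1/2}|X(q+\varepsilon)-X(q)|\,dq=\left|\int_{1/2}^{1/2+\varepsilon}X-\int_0^{\varepsilon}X\right|\le\varepsilon.$$

The expected absolute difference is therefore at most $B\varepsilon$. The same holds for $f_1=q_1-u_1$.

Our two hypotheses differ in each of $c_1$ and $c_n$ by a factor of at most $1/(1-\varepsilon)\le1+2\varepsilon$. Changing one coefficient at a time, we see that each flow differs by at most $2B\varepsilon$ in expectation. There are at most $3n$ flows, all in $[0,\frac12]$. The expected squared distance between the two equilibria in a run is thus at most $3nB\varepsilon$, whatever was observed earlier.

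By the chain rule, the divergence is at most $3nKB\varepsilon/(2\sigma^2)$. Hence $K\ge\sigma^2/(3nB\varepsilon)$. ∎

### 4.2 Model Validation

Validation presumes that the simulated traffic reaches the equilibrium. We call an absolutely continuous path of feasible flows a *selfish adjustment with gain $\Lambda$* if it obeys the following rule at almost every time. Vehicles bound for an exit move from one of their lanes to another only if the second is cheaper, and at a rate of at most $\Lambda$ times the cost difference. Smith's dynamics [21] and the replicator dynamics are examples.

**Theorem 5.** *Let $\lambda=\mu$, assume (12), and let the demand be $\mathbf Q^*$. Along every selfish adjustment with gain $\Lambda$ that starts at $\mathbf z$, the flow $u_i$ at every central exit stays at least $\beta/2$ away from its equilibrium value until time*

$$\frac{\beta}{8\Lambda cw}\,\rho^m.$$

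*Proof.* Since $\lambda=\mu$, each lane has a single cost. A most expensive lane gains no vehicles of any class, so its cost has nonpositive derivative. The maximum of finitely many absolutely continuous functions is absolutely continuous, and at almost every time its derivative is that of a function attaining the maximum. Hence the largest lane cost never increases. Likewise, the smallest never decreases.

At $\mathbf z$, all costs lie in $[(1-\varepsilon)\ell w,(1+\varepsilon)\ell w]$. All later cost differences are therefore at most $2\varepsilon\ell w=2cw\rho^{-m}$. The flow $u_i$ exchanges vehicles with two other lanes, so $|\dot u_i|\le4\Lambda cw\rho^{-m}$. By (13), it starts at least $\beta$ away from $u_i^+$. ∎

Such a simulation looks stationary from the start, although its lane choices are far from equilibrium at all $n-2m-2$ central exits.

## 5 Conclusion and Future Work

We extended the bifurcating lane model of [5] to a row of identical symmetric lanes with $\lambda\ge\mu$, and determined the worst-case sensitivity of its unique equilibrium up to a constant factor. For fixed coefficients, the sensitivity is bounded in the number of exits exactly when $\lambda>\mu$. When $\lambda=\mu$, every positive mixing penalty makes it exponential, and calibration and convergence obey exponential worst-case lower bounds. The difference $\lambda-\mu$ is therefore the quantity to estimate before the model is applied to several bifurcating lanes.

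We have not treated $\mu>\lambda$, asymmetric lanes, or diverges in series, and we do not claim that the exponents in Theorems 4 and 5 are optimal. It also remains to be seen whether the fronts of Lemma 3 appear in microscopic simulations or field data.
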